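# Probabilistic Entailment under Weak Inheritance: The Continuum from Maximum Entropy to Logical Entailment

Claude

*Autonomous unpublished manuscript*

## Abstract

Logical entailment for probabilistic logic programs is very weak, while maximum entropy commits to a single distribution. We determine what lies between them. We consider semantics that select a nonempty closed set of models from each satisfiable finite set of linear constraints over finitely many worlds. We impose six postulates that both extremes satisfy: two rules of preferential reasoning, renaming of worlds, relativization, irrelevant information, and a weak form of inheritance. We prove that their solutions form exactly one family, indexed by $\gamma\in[1,\infty]$. For finite $\gamma$, the semantics minimizes relative entropy with respect to every prior in which no world is more than $\gamma$ times as probable as another. Maximum entropy is $\gamma=1$, and logical entailment is $\gamma=\infty$. For finite $\gamma$, inheritance from a narrowest reference class holds up to a factor $\gamma^2$ in the odds, and it is exact only for maximum entropy. For rational $\gamma$, tight answers to programs with rational bounds are computable, but #P-hard.

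## 1 INTRODUCTION

A probabilistic logic program usually has many models. Logical entailment keeps all of them, and so it cannot pass the statistics of a class on to a subclass. Maximum entropy keeps one of them, and so it reports exact probabilities even when nothing is known.

Lukasiewicz [11] starts from this dilemma. He looks for an entailment that is stronger than the first and preserves the imprecision lost by the second. Reading Reichenbach's rule of the narrowest reference class [17] as *inheritance with overriding*, he proposes $z$- and $lex$-entailment, and he asks how this approach relates to maximum entropy. These two semantics treat each query separately, however, and their answers need not hold together in any distribution (Example 2.2).

We ask which *sets of models* a well-behaved semantics can select. The classical axiomatic results do not answer this question. Shore and Johnson [18], Paris and Vencovská [14], Csiszár [4], and Kern-Isberner [9] all require a unique selected distribution, which excludes imprecision from the start. Caticha [2] questions uniqueness, but ranks distributions by a functional. Paris and Vencovská [15] admit nonlinear constraints and again arrive at maximum entropy. Recent work [21] axiomatizes inference by divergence minimization.

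The closest work on set-valued inference is by Jaeger [8] and by Halpern and Koller [7]. Jaeger states set-valued versions of the Paris–Vencovská principles and tests several selection functions against them, without classifying their solutions. Halpern and Koller show that representation independence, combined with ignoring irrelevant information, leaves essentially only logical entailment. They also propose minimizing relative entropy over a set of priors.

We give a complete classification under six postulates. It assumes no uniqueness, no ranking of distributions, and no continuity in the knowledge base. The contributions are these:

- We introduce $me_\gamma$-entailment for $\gamma\in[1,\infty]$. For finite $\gamma$, it selects the models whose entropy cannot be raised by more than $\ln\gamma$ per unit of probability moved (Theorem 4.1).

- We prove that, on linear knowledge bases over finite sets of worlds, these are the only semantics with closed sets of selected models that satisfy the six postulates (Theorem 5.1). This is the main result.

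- We show that, under the postulates, inheritance and imprecision are governed by the same number $\gamma$. Exact inheritance forces maximum entropy, and a vacuous answer from the empty program forces logical entailment (Theorems 6.1 and 6.3).

- For rational $\gamma$ and rational bounds, we show that tight answers are computable, and #P-hard already for 1-conjunctive ground programs (Theorems 7.1 and 7.2).

The proofs are in the appendix.

## 2 PRELIMINARIES

### 2.1 PROBABILISTIC BACKGROUND

Let $\Omega$ be a finite nonempty set of *worlds*, and let $\Delta(\Omega)$ be the set of distributions on it. We write $\Delta_2$ for $\Delta(\{1,2\})$, $e_x$ for the point mass at $x$, and $[p,r]$ for the segment between $p$ and $r$. The product of two distributions is $p\otimes s$.

A *knowledge base* over $\Omega$ is a nonempty polytope $K\subseteq\Delta(\Omega)$, that is, the solution set of finitely many linear constraints with real coefficients. For knowledge bases $K$ over $\Omega$ and $L$ over $\Omega'$, we let $K\wedge L$ consist of all distributions on $\Omega\times\Omega'$ with first marginal in $K$ and second marginal in $L$.

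Entropy and relative entropy are
$$H(p)=-\sum_x p(x)\ln p(x),\qquad D(p\|q)=\sum_x p(x)\ln\frac{p(x)}{q(x)}.$$
For strictly positive $q$, the unique minimizer of $D(\cdot\|q)$ on $K$ is denoted $\operatorname{proj}(q,K)$; see [3]. If $q$ is uniform, this is the maximum entropy model of $K$.

A vector $v$ is *feasible* at $p\in K$ iff $p+\delta v\in K$ for some $\delta>0$. For such $v$, put
$$|v|=\sum_{x:\,v(x)>0}v(x),\qquad h_p(v)=-\sum_{x:\,v(x)\ne0}v(x)\ln p(x).$$
Thus $|r-p|$ is the total variation distance, and $h_p(v)$ is the one-sided derivative of $H$ at $p$ in direction $v$. It equals $+\infty$ iff $v(x)>0=p(x)$ for some $x$.

### 2.2 PROGRAMS AND ENTAILMENT SEMANTICS

As in [11], a *probabilistic logic program* $P$ is a finite set of conditional constraints $(\psi|\phi)[l,u]$ over a finite function-free vocabulary. We identify $P$ with its grounding and take the Herbrand interpretations as worlds. A distribution $p$ satisfies $(\psi|\phi)[l,u]$ iff
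$$l\,p(\phi)\le p(\psi\wedge\phi)\le u\,p(\phi).$$
The models of a satisfiable program therefore form a knowledge base, which we also call $P$. A program is *1-conjunctive* iff every $\psi$ is an atom and every $\phi$ is $\top$ or a conjunction of atoms.

A *semantics* $N$ assigns to every knowledge base $K$, over every finite $\Omega$, a nonempty closed set $N(K)\subseteq K$ of *selected models*. We say $K$ *entails* a conditional constraint iff all selected models satisfy it. A set and its closure entail the same constraints. The *tight answer* to a query $(\psi|\phi)$ consists of the infimum and supremum of $p(\psi|\phi)$ over all $p\in N(K)$ with $p(\phi)>0$.

As in [14], a semantics is defined on all linear knowledge bases, and not only on those given by programs. The postulates below refer to this whole class.

### 2.3 EXAMPLES

The first example is taken from [11].

**Example 2.1** Let
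$$P_1=\{(bird\,|\,penguin)[1,1],\ (legs\,|\,bird)[.95,1]\}.$$
The tight answer to $(legs\,|\,penguin)$ is $[0,1]$ under logical entailment and $[.95,.95]$ under maximum entropy.

The second shows that $z$- and $lex$-entailment are not semantics in the above sense.

**Example 2.2** Let $P=\{(a|\top)[.5,.5]\}$. Its only default is compatible with the evidence $a\vee b$, and also with $a\vee\neg b$. Hence $z$- and $lex$-entailment answer $[.5,.5]$ to each of $(a|\top)$, $(a\,|\,a\vee b)$, and $(a\,|\,a\vee\neg b)$. A distribution agreeing with all three answers would give probability $.5$ to each of the disjoint events $a$, $\neg a\wedge b$, and $\neg a\wedge\neg b$.

## 3 MOTIVATION AND KEY IDEAS

The simplest form of inheritance is the following property, called *Irr* in [11].

**EI** (*Exact Inheritance*) If $P$ entails $(\psi|\phi)[l,u]$, and $\varepsilon$ shares no atom with $P$, $\psi$, and $\phi$, then $P$ entails $(\psi|\phi\wedge\varepsilon)[l,u]$.

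Logical entailment violates **EI**, so a study of the range between the two extremes needs a weaker requirement. Ours says that inheritance must remain *possible*. Suppose that $p$ is selected, and that we add unrelated features with a known distribution $s$. In the model $p\otimes s$, every new subclass inherits the probabilities of $p$. We require this model to be among those selected.

The classification rests on three ideas. First, a semantics reveals a number $\gamma$ in the simplest case: the largest odds that it allows between two worlds about which nothing is known.

Second, the other postulates turn this into a rule that rejects a model whenever probability can be moved within disjoint pairs of worlds whose ratios all exceed $\gamma$. A general change of model involves ratios that exceed $\gamma$ only on average. We choose the unrelated features $s$ so that they even out these ratios, while their own distribution is unchanged. Weak inheritance then bounds the selected set from above.

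Third, the extreme odds $\gamma$ on one unrelated atom can be used to tilt the worlds of any knowledge base. This yields the matching bound from below.

The second step resembles the use of correlated catalysts in thermodynamics [13].

## 4 ENTAILMENT UNDER BOUNDED PRIOR ODDS

### 4.1 DEFINITION

For $1\le\gamma<\infty$, let
$$Q_\gamma(\Omega)=\{q\in\Delta(\Omega)\mid q(x)\le\gamma\,q(y)\text{ for all }x,y\in\Omega\}.$$
We define $me_\gamma$-*entailment* by
$$N_\gamma(K)=\{\operatorname{proj}(q,K)\mid q\in Q_\gamma(\Omega)\},\qquad N_\infty(K)=K.$$
Thus $N_1$ is maximum entropy, and $N_\infty$ is logical entailment.

The set $Q_\gamma$ is a density ratio class in the sense of DeRobertis and Hartigan [5]. Wasserman [22] characterizes such classes by invariance properties. Projecting a set of priors is the construction of [7]. What is new here is that postulates on entailment force both this construction and these priors.

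### 4.2 PREFERRED MODELS

The next result describes the selected models without priors.

**Theorem 4.1** *Let $1\le\gamma<\infty$, let $K$ be a knowledge base, and let $p\in K$. The following are equivalent:*

*(a) $p\in N_\gamma(K)$.*

*(b) $h_p(v)\le|v|\ln\gamma$ for all $v$ feasible at $p$.*

*(c) $H(r)-H(p)\le|r-p|\ln\gamma$ for all $r\in K$.*

Call $r$ *preferable* to $p$ iff the inequality in (c) fails. By the triangle inequality, this is a strict partial order. It is the order of Ekeland's variational principle [6], applied to entropy and total variation.

### 4.3 EXAMPLES

**Example 4.2** From the empty program, the tight answer to $(a|\top)$ is $[1/(1+\gamma),\gamma/(1+\gamma)]$ for every finite $\gamma$.

**Example 4.3** Consider $P_1$ from Example 2.1, and let $\gamma\le19$. Every prior $q\in Q_\gamma$ has $q(legs\,|\,bird)\le.95$. Its projection raises this value to $.95$ and keeps the proportions within $bird\wedge legs$ and within $bird\wedge\neg legs$. The odds of $legs$ given $penguin$ become
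$$19\cdot\frac{q(penguin\mid bird\wedge legs)}{q(penguin\mid bird\wedge\neg legs)},$$
which ranges over $[19/\gamma,19\gamma]$. For $\gamma=2$, the tight answer is $[19/21,38/39]\approx[.905,.974]$.

## 5 SEMANTIC PROPERTIES

We now list the postulates. The first two are *Conditionalization* and *Cautious Monotonicity* from preferential reasoning [10], applied to knowledge bases. The former is the rule S of [10], which follows from *Or* and implies *Cut*.

*Cond.* If $K'\subseteq K$, then $N(K)\cap K'\subseteq N(K')$.

*CM.* If $N(K)\subseteq K'\subseteq K$, then $N(K')\subseteq N(K)$.

For a semantics that selects single models, these two together are the Obstinacy principle of [14]. The next three are *Renaming*, *Relativization*, and *Irrelevant Information*, adapted from [14, 8]. They say that the names of worlds do not matter, that conclusions about a class survive information about its complement, and that information about unrelated features changes nothing.

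*Ren.* $N(\pi K)=\pi N(K)$ for every bijection $\pi\colon\Omega\to\Omega'$.

*Rel.* Let $\Omega$ be the disjoint union of nonempty sets $B$ and $B'$, with knowledge bases $K_1$ over $B$ and $K_2$ over $B'$. Let $0<c\le1$ and
$$K=\{c\,r_1+(1-c)\,r_2\mid r_1\in K_1,\ r_2\in K_2\}.$$
If $p\in N(K)$, then $p(\cdot|B)\in N(K_1)$.

*II.* The set of first marginals of members of $N(K\wedge L)$ is $N(K)$.

The last postulate is *Weak Inheritance*, as explained in Section 3. It takes the place of the Independence principle of [14].

*WI.* If $p\in N(K)$ and $s\in\Delta(\Omega')$, then $p\otimes s\in N(K\wedge\{s\})$.

None of the postulates mentions entropy, priors, or a numerical parameter. The following is our main result.

**Theorem 5.1** *A semantics $N$ satisfies Cond, CM, Ren, Rel, II, and WI iff $N=N_\gamma$ for some $\gamma\in[1,\infty]$. This $\gamma$ is unique.*

In particular, the answer to one query from the empty program determines the answers to all queries from all knowledge bases.

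Lukasiewicz [11] also considers *Rational Monotonicity*. For knowledge bases, it reads as follows.

*RM.* If $K'\subseteq K$ and $N(K)\cap K'\ne\emptyset$, then $N(K')\subseteq N(K)$.

**Theorem 5.2** *$N_\gamma$ satisfies RM iff $\gamma\in\{1,\infty\}$.*

Every semantics that maximizes a fixed functional satisfies *RM*. The intermediate semantics are therefore invisible to any derivation that begins by ranking distributions.

## 6 INHERITANCE WITH OVERRIDING

We next show that every finite $\gamma$ gives a graded form of Reichenbach's rule. Let $a$ be an atom, and let $\phi$ be a formula not containing $a$. We call $\phi$ a *narrowest reference class* for $a$ in $P$ iff every member of $P$ that contains $a$ has the form $(a|\chi)[l',u']$, where $a$ does not occur in $\chi$, and $\phi\models\chi$ or $\phi\models\neg\chi$. So $P$ may contain conflicting statistics for superclasses of $\phi$, and arbitrary constraints on the other atoms.

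**Theorem 6.1** *Let $\gamma<\infty$. Let $\phi$ be a narrowest reference class for $a$ in a satisfiable program $P$, and let $\varepsilon$ be a formula not containing $a$. If $P$ entails $(a|\phi)[l,u]$ under $N_\gamma$, then it entails*
$$(a\,|\,\phi\wedge\varepsilon)\left[\frac{l}{l+\gamma^2(1-l)},\ \frac{\gamma^2u}{\gamma^2u+1-u}\right].$$
*The factor $\gamma^2$ cannot be replaced by a smaller one.*

The case $\gamma=1$ is a propositional counterpart of the reference-class theorems for random worlds in [1]. Inheritance of variable strength also appears in [12], but there, as in [11], the answers are computed separately for each query.

**Example 6.2** Extend $P_1$ by $(fly\,|\,bird)[.9,.95]$ and $(fly\,|\,penguin)[0,.05]$, and let $\gamma=2$. Although penguins are exceptional birds, they have legs with probability at least $19/23$. Red penguins fly with probability at most $4/23$, so the statistics for penguins override those for birds. To see this, apply Theorem 6.1 with $\phi=bird$ and with $\phi=bird\wedge penguin$, respectively.

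One might hope to keep exact inheritance and still express ignorance. Under the postulates, each is obtained precisely at the expense of the other.

**Theorem 6.3** *Let $N$ satisfy the six postulates, and let $a$ and $b$ be distinct atoms. The following two intervals coincide:*

- *the tight answer to $(a|\top)$ from the empty program;*
- *the tight answer to $(a|b)$ from $\{(a|\top)[.5,.5]\}$.*

*If this interval is a point, which is the case whenever $N$ satisfies* **EI***, then $N$ is maximum entropy. If it is $[0,1]$, then $N$ is logical entailment.*

This answers the question of [11] for semantics that satisfy the postulates: exact inheritance holds only under maximum entropy. A semantics that combines it with imprecision must give up a postulate, or, like $z$- and $lex$-entailment, must not select models at all.

## 7 ALGORITHMS AND COMPUTATIONAL COMPLEXITY

We consider the following problem for fixed rational $\gamma\ge1$.

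TIGHT $me_\gamma$-CONSEQUENCE: Given a satisfiable ground program with rational bounds and a ground query, compute the tight answer under $N_\gamma$.

The logarithms in Theorem 4.1 can be eliminated, which gives an exact algorithm.

**Theorem 7.1** *For rational $\gamma\ge1$, the endpoints of the tight answer are real algebraic numbers, and they are computable from the input.*

Under logical, $z$-, and $lex$-entailment, the corresponding problem is in $F\Delta_2^P$ [11]. The next result shows that this bound is lost for every rational $\gamma$, unless the polynomial hierarchy collapses [20].

**Theorem 7.2** *For every rational $\gamma\ge1$, TIGHT $me_\gamma$-CONSEQUENCE is #P-hard under polynomial-time Turing reductions, even for 1-conjunctive programs and queries.*

## 8 SUMMARY AND OUTLOOK

We classified the semantics on linear knowledge bases that satisfy six postulates shared by logical entailment and maximum entropy. They form a single continuum between these two. Its parameter measures both the imprecision of the semantics and the looseness of its inheritance.

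We have not shown that the six postulates are independent. Our proof also uses knowledge bases that are not given by conditional constraints, and we do not know whether postulates restricted to programs suffice. Two further topics are the exact complexity of $me_\gamma$-entailment, and the semantics that arise when only atoms, rather than worlds, may be renamed.

## APPENDIX A: PROOF OF THEOREM 4.1

The function $D(\cdot\|q)$ is convex. Its one-sided derivative at $p$ in a feasible direction $v$ is $-h_p(v)-\sum_xv(x)\ln q(x)$. Hence
$$p=\operatorname{proj}(q,K)\iff h_p(v)\le-\sum_xv(x)\ln q(x)\ \text{ for all feasible }v.\tag{1}$$
In particular, every member of $K$ vanishes outside the support of $\operatorname{proj}(q,K)$.

A positive $q$ lies in $Q_\gamma$ iff $-\ln q$ differs by a constant from some $\theta\in\Theta=[0,\ln\gamma]^\Omega$. Feasible vectors sum to zero, and
$$\max_{\theta\in\Theta}\langle v,\theta\rangle=|v|\ln\gamma.$$
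So (a) implies (b).

Assume (b). Then $h_p$ is finite on $K-p$. Thus all these vectors vanish outside the support of $p$, and $h_p$ is linear on them. By (b),
$$\min_{v\in K-p}\ \max_{\theta\in\Theta}\ \bigl(\langle v,\theta\rangle-h_p(v)\bigr)\ge0.$$
The minimax theorem gives one $\theta\in\Theta$ with $h_p(v)\le\langle v,\theta\rangle$ for all $v\in K-p$. By (1), $p=\operatorname{proj}(q,K)$ for $q\propto e^{-\theta}$. This proves (a).

Finally, (b) implies (c), since $H(r)-H(p)\le h_p(r-p)$ by concavity. Conversely, apply (c) to $r=p+\delta v$, divide by $\delta$, and let $\delta\to0$. ∎

## APPENDIX B: PROOFS FOR SECTION 5

### B.1 EVERY $N_\gamma$ SATISFIES THE POSTULATES

This is immediate for $N_\infty$, so let $\gamma<\infty$. The set $N_\gamma(K)$ is nonempty, and it is closed by Theorem 4.1(c). *Ren* is clear.

*Cond and CM.* Both follow from one observation: if $\operatorname{proj}(q,K)\in K'\subseteq K$, then $\operatorname{proj}(q,K')=\operatorname{proj}(q,K)$.

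*Rel.* Let $p_1=p(\cdot|B)$. If $v$ is feasible at $p_1$ in $K_1$, then its extension by zero is feasible at $p$ in $K$. Moreover, $h_p(v)=h_{p_1}(v)$, because $v$ sums to zero. Now use Theorem 4.1(b).

*WI and one half of II.* Let $q\in Q_\gamma(\Omega)$, and let $w$ be uniform on $\Omega'$. Then $q\otimes w\in Q_\gamma(\Omega\times\Omega')$. If $\mu$ has marginals $\mu_1,\mu_2$, then
$$D(\mu\|q\otimes w)=D(\mu\|\mu_1\otimes\mu_2)+D(\mu_1\|q)+D(\mu_2\|w).$$
Hence
$$\operatorname{proj}(q\otimes w,K\wedge L)=\operatorname{proj}(q,K)\otimes\operatorname{proj}(w,L).$$
This gives *WI*, and it shows that every member of $N_\gamma(K)$ is a first marginal of a member of $N_\gamma(K\wedge L)$.

*The other half of II.* Let $\mu=\operatorname{proj}(\nu,K\wedge L)$ with $\nu\in Q_\gamma(\Omega\times\Omega')$. Let $p,s$ be the marginals of $\mu$, with supports $A,A'$. For every $r\in K$, the product $r\otimes s$ lies in $K\wedge L$. So $\mu$ has support exactly $A\times A'$, and every $r\in K$ vanishes outside $A$.

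For $x,x'\in A$ and $y,y'\in A'$, both vectors
$$\pm\bigl(e_{(x,y)}-e_{(x,y')}-e_{(x',y)}+e_{(x',y')}\bigr)$$
are feasible at $\mu$. By (1), they are orthogonal to $\ln(\mu/\nu)$. Therefore
$$\mu(x,y)=\nu(x,y)f(x)g(y)\quad\text{on }A\times A'$$
for some positive $f$ and $g$. Applying (1) to $r\otimes s-\mu$ gives
$$\sum_{x\in A}(r(x)-p(x))\ln f(x)\ge0\quad\text{for all }r\in K.$$

For $x\in\Omega$, put $q(x)=\sum_{y\in A'}\nu(x,y)g(y)$. Then $q(x)\le\gamma q(x')$ for all $x,x'$, and $p=fq$ on $A$. By (1), $p$ is the projection of the normalization of $q$. Hence $p\in N_\gamma(K)$.

Since $N_\gamma(\Delta_2)=Q_\gamma(\{1,2\})$ for finite $\gamma$, and $N_\infty(\Delta_2)=\Delta_2$, different values of $\gamma$ give different semantics.

### B.2 TWO CONSEQUENCES OF THE POSTULATES

From now on, $N$ is any semantics satisfying the six postulates. We use *Ren* without comment to identify sets of worlds. Vectors on a subset of the worlds are extended by zero.

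**Lemma B.1** *Let $\mu\in N(M)$, and let $B$ be a set of worlds with $c=\mu(B)>0$. Put $p=\mu(\cdot|B)$. Let $K\ni p$ be a knowledge base over $B$ such that $\mu+c(r-p)\in M$ for all $r\in K$. Then $p\in N(K)$.*

*Proof.* The knowledge base $M'=\mu+c(K-p)$ contains $\mu$ and is contained in $M$. By *Cond*, $\mu\in N(M')$. If $B$ contains all worlds, then $M'=K$ and we are done. Otherwise, $M'$ has the form required in *Rel*, with $K_1=K$ and a singleton $K_2$. ∎

**Lemma B.2** *Let $p\in K$ and $0<t\le1$, and put $K_t=p+t(K-p)$. If $p\in N(K_t)$, then $p\in N(K)$.*

*Proof.* Let $s=(t,1-t)$. By *WI*, $p\otimes s\in N(K_t\wedge\{s\})$. For $r\in K$, add $t(r-p)$ to $p\otimes s$ on $B=\Omega\times\{1\}$. The result is a distribution with marginals $p+t(r-p)\in K_t$ and $s$. So Lemma B.1 applies. ∎

Identify $(\alpha,1-\alpha)\in\Delta_2$ with the number $\alpha$. The set $N(\Delta_2)$ is nonempty, closed, and symmetric about $1/2$. Let $\alpha^*\ge1/2$ be its maximum, and define
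$$\gamma=\frac{\alpha^*}{1-\alpha^*}\in[1,\infty].$$
We show that $N=N_\gamma$. Sections B.3 and B.4 treat finite $\gamma$, and Section B.5 treats $\gamma=\infty$.

### B.3 THE UPPER BOUND

**Lemma B.3** *If $\alpha^*\le\alpha<\beta\le1$, then $N([\alpha,\beta])=\{\alpha\}$.*

*Proof.* Let $\alpha<\beta'\le\beta$. The segment $[1-\beta',\beta']$ contains $N(\Delta_2)$. By *CM*, its selected models lie in $N(\Delta_2)$, so $\beta'$ is not among them.

The segment $[\alpha,\beta']$ arises from $[1-\beta',\beta']$ by contraction towards $\beta'$. Hence $\beta'\notin N([\alpha,\beta'])$ by Lemma B.2, and $\beta'\notin N([\alpha,\beta])$ by *Cond*. Only $\alpha$ remains, and the selected set is nonempty. ∎

**Lemma B.4** *Let $x_1,y_1,\dots,x_m,y_m$ be $2m\ge2$ distinct worlds, and let $\mu$ be a distribution with $\mu(x_j)>\gamma\mu(y_j)$ for all $j$. Let*
$$V=\sum_jc_j(e_{y_j}-e_{x_j})\quad\text{with all }c_j>0.$$
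*Then $\mu\notin N([\mu,\mu+\delta V])$ for all sufficiently small $\delta>0$.*

*Proof.* Take $\delta$ so small that $\mu(x_j)-\delta c_j\ge\gamma(\mu(y_j)+\delta c_j)$ for all $j$. Consider the box
$$M=\Bigl\{\mu+\sum_jt_j(e_{y_j}-e_{x_j})\ \Bigm|\ 0\le t_j\le\delta c_j\text{ for all }j\Bigr\}.$$
Fix $j$ and put $B=\{x_j,y_j\}$. The probability of $B$ is positive and constant on $M$. The conditional distribution on $B$ ranges, independently of the rest, over a segment as in Lemma B.3.

By *Rel* (which is not needed if $B$ contains all worlds), every selected model of $M$ has $t_j=\delta c_j$. Thus $N(M)=\{\mu+\delta V\}$. By *CM*, the segment $[\mu,\mu+\delta V]\subseteq M$ has the same single selected model. ∎

**Lemma B.5** *$N(K)\subseteq N_\gamma(K)$ for every $K$.*

*Proof.* Suppose that $p\in N(K)\setminus N_\gamma(K)$. By Theorem 4.1, some $v\in K-p$ has $h_p(v)>|v|\ln\gamma$.

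*Step 1: splitting $v$ into transfers.* Let $X=\{x\mid v(x)<0\}$ and $Y=\{y\mid v(y)>0\}$. These sets are nonempty and disjoint, and $p$ is positive on $X$. For $(x,y)\in X\times Y$, put
$$w_{xy}=\frac{-v(x)v(y)}{|v|}>0,\qquad d_{xy}=\ln\frac{p(x)}{\gamma\,p(y)}\in(-\infty,+\infty].$$
Then
$$v=\sum w_{xy}(e_y-e_x),\qquad \sum w_{xy}d_{xy}=h_p(v)-|v|\ln\gamma>0.$$
Replace every infinite $d_{xy}$ by a finite number large enough to keep the last sum positive. We then have, for all pairs,
$$p(x)\ge\gamma\,e^{d_{xy}}p(y).\tag{2}$$

The positive vectors $w'$ with $\sum w'_{xy}d_{xy}>0$ form an open cone containing $w$. Hence $w$ lies in a simplex with rational vertices inside this cone. So $w=\sum_ic_in_i$ for finitely many reals $c_i>0$ and integer vectors $n_i$ in the cone.

*Step 2: evening out the ratios.* Fix $i$. List the pairs of $X\times Y$, with the multiplicities given by $n_i$, as $(x_1,y_1),\dots,(x_m,y_m)$. Write $d_j=d_{x_jy_j}$, and let $\bar d>0$ be the mean of $d_1,\dots,d_m$.

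Introduce new labels $k_1,\dots,k_m$, and put $k_{m+1}=k_1$. Give them positive weights with
$$s(k_{j+1})=s(k_j)\,e^{d_j-\bar d}\qquad(1\le j\le m).$$
These equations are consistent because $\sum_j(d_j-\bar d)=0$. By (2),
$$\gamma\,p(y_j)s(k_{j+1})\le e^{-\bar d}p(x_j)s(k_j)<p(x_j)s(k_j).\tag{3}$$
Define
$$V_i=c_i\sum_{j=1}^m\bigl(e_{(y_j,k_{j+1})}-e_{(x_j,k_j)}\bigr).$$

Do this for every $i$, with disjoint sets of labels. Normalize $s$ to a distribution on the set $\Lambda$ of all labels, and put $V=\sum_iV_i$, a vector on $\Omega\times\Lambda$.

*Step 3: the contradiction.* Each label occurs in exactly one source world and one target world of these transfers, with the same amount. Hence the second marginal of $V$ is zero. Since $X\cap Y=\emptyset$, all the worlds involved are distinct. The first marginal of $V$ is $v$.

For small $\delta>0$, the segment $S=[p\otimes s,\ p\otimes s+\delta V]$ is therefore contained in $K\wedge\{s\}$. By *WI* and *Cond*, $p\otimes s\in N(S)$. By (3) and Lemma B.4, $p\otimes s\notin N(S)$. ∎

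### B.4 THE LOWER BOUND

Let $\omega=(\alpha^*,1-\alpha^*)\in N(\Delta_2)$, so that $\omega(1)=\gamma\,\omega(2)>0$.

**Lemma B.6** *If $p$ is the maximum entropy model of $L$, then $p\otimes\omega\in N(L\wedge\Delta_2)$.*

*Proof.* By *II*, applied with the two factors exchanged, some $\mu\in N(L\wedge\Delta_2)$ has second marginal $\omega$. By Lemma B.5, $\mu$ satisfies Theorem 4.1(b).

If $\mu(x,1)>0$, then $e_{(x,2)}-e_{(x,1)}$ is feasible at $\mu$. So $\mu(x,1)\le\gamma\mu(x,2)$ for all $x$. The sum of these inequalities is an equality, and hence each of them is one. Thus $\mu=\tilde p\otimes\omega$ for some $\tilde p\in L$.

Let $v$ be feasible at $\tilde p$ in $L$. Define $V$ by placing each negative entry $v(x)$ at $(x,1)$ and each positive entry $v(x)$ at $(x,2)$. Then $V$ is feasible at $\mu$, with
$$|V|=|v|,\qquad h_\mu(V)=h_{\tilde p}(v)+|v|\ln\gamma.$$
Theorem 4.1(b) gives $h_{\tilde p}(v)\le0$. As $v$ was arbitrary, $\tilde p$ maximizes entropy on $L$. So $\tilde p=p$. ∎

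**Lemma B.7** *$N_\gamma(K)\subseteq N(K)$ for every $K$.*

*Proof.* Let $p'=\operatorname{proj}(q,K)$ with $q\in Q_\gamma(\Omega)$. Rescale $q$ to a point $\tilde q$ of the cube $[1,\gamma]^\Omega$.

*Step 1: removing the prior.* Let $p$ be the distribution proportional to $p'/\tilde q$. It has the same support as $p'$, and all vectors in $K-p'$ vanish outside this support. So for some $t\in(0,1]$, the set
$$L=p+t(K-p')$$
is a knowledge base. For $v\in K-p'$, condition (1) gives
$$h_p(v)=h_{p'}(v)+\sum_xv(x)\ln q(x)\le0.$$
Hence $p$ is the maximum entropy model of $L$.

*Step 2: restoring it on a subclass.* Write $\tilde q$ as a convex combination of vertices of the cube:
$$\tilde q=\sum_{k\in\Lambda}s(k)\,g_k,\qquad g_k\in\{1,\gamma\}^\Omega,\quad s\in\Delta(\Lambda).$$
Let $M=(L\wedge\Delta_2)\wedge\{s\}$. It consists of all distributions on $\Omega\times\{1,2\}\times\Lambda$ with $\Omega$-marginal in $L$ and $\Lambda$-marginal $s$. By Lemma B.6 and *WI*,
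$$\mu=p\otimes\omega\otimes s\in N(M).$$

For each $(x,k)$, choose $i(x,k)\in\{1,2\}$ with $\omega(i(x,k))=g_k(x)\,\omega(2)$. Let $B$ be the set of all worlds $(x,i(x,k),k)$, identified with $\Omega\times\Lambda$. Put $c=\mu(B)>0$ and $\rho=\mu(\cdot|B)$. Then
$$\rho(x,k)\propto p(x)\,g_k(x)\,s(k).$$
The first marginal of $\rho$ is proportional to $p\tilde q$, so it is $p'$. Let $s'$ be its second marginal.

*Step 3: passing to the subclass.* Put $K_t=p'+t(K-p')$. Let $\rho'\in K_t\wedge\{s'\}$ have first marginal $r$. Then $\mu+c(\rho'-\rho)$ is a distribution with $\Lambda$-marginal $s$ and $\Omega$-marginal $p+c(r-p')$. The latter lies in $L$, since $L$ is convex and contains both $p$ and $p+(r-p')$. So $\mu+c(\rho'-\rho)\in M$.

By Lemma B.1, $\rho\in N(K_t\wedge\{s'\})$. By *II*, $p'\in N(K_t)$. By Lemma B.2, $p'\in N(K)$. ∎

Lemmas B.5 and B.7 give $N=N_\gamma$ for finite $\gamma$.

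### B.5 THE CASE $\gamma=\infty$

Here $(1,0)\in N(\Delta_2)$. Fix $\Omega$. By *II*, some selected model $\mu$ of
$$\Delta(\Omega)\wedge\Delta_2=\Delta(\Omega\times\{1,2\})$$
is concentrated on $\Omega\times\{1\}$. Choose $x_0$ with $\mu(x_0,1)>0$, and let
$$B=\{(x_0,1)\}\cup\{(x,2)\mid x\ne x_0\}.$$
Lemma B.1, applied to $\Delta(B)$, gives $e_{x_0}\in N(\Delta(\Omega))$.

Let $s\in\Delta(\Omega)$. By *WI*, $e_{x_0}\otimes s\in N(\Delta(\Omega)\wedge\{s\})$. For each $y\in\Omega$, exchange the worlds $(x_0,y)$ and $(y,y)$. This bijection preserves $\Delta(\Omega)\wedge\{s\}$, and it maps $e_{x_0}\otimes s$ to a distribution with first marginal $s$. By *Ren* and *II*, $s\in N(\Delta(\Omega))$.

Hence $N(\Delta(\Omega))=\Delta(\Omega)$. By *Cond*, $N(K)=K$ for every $K$. This completes the proof of Theorem 5.1. ∎

### B.6 PROOF OF THEOREM 5.2

*RM* is trivial for $N_\infty$. For $N_1$, it follows from *CM*, since the selected sets are singletons.

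Let $1<\gamma<\infty$. Take $K=\Delta(\{1,2,3\})$ and $K'=\{p\in K\mid p(1)=\gamma/(\gamma+2)\}$. The distribution proportional to $(\gamma,1,1)$ lies in $N_\gamma(K)\cap K'$. The projection onto $K'$ of the prior proportional to $(1,\gamma,1)$ is proportional to
$$\Bigl(\gamma,\ \frac{2\gamma}{\gamma+1},\ \frac{2}{\gamma+1}\Bigr).$$
Its first and third entries have ratio $\gamma(\gamma+1)/2>\gamma$. So it lies in $N_\gamma(K')$ but not in $N_\gamma(K)$. ∎

## APPENDIX C: PROOFS FOR SECTIONS 6 AND 7

**Proof of Theorem 6.1.** Let $p\in N_\gamma(P)$, and let $x,y$ be assignments to the atoms other than $a$ that satisfy $\phi$. We claim that
$$p(a,x)\,p(\neg a,y)\le\gamma^2\,p(\neg a,x)\,p(a,y).\tag{4}$$
This is clear if $x=y$ or the left side is zero. Otherwise, let
$$v=e_{(\neg a,x)}-e_{(a,x)}+e_{(a,y)}-e_{(\neg a,y)}.$$
Adding a small multiple of $v$ to $p$ keeps the distribution of the other atoms. It also keeps $p(a\wedge\chi)$ for every $(a|\chi)[l',u']\in P$, because $x$ and $y$ agree on $\chi$. So $v$ is feasible. As $|v|=2$, Theorem 4.1(b) gives (4).

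Suppose that $p(\phi\wedge\varepsilon)>0$. Put $t=p(a\,|\,\phi\wedge\varepsilon)$ and $t_0=p(a|\phi)\in[l,u]$. Summing (4) over $x\models\phi\wedge\varepsilon$ and $y\models\phi$ gives $t(1-t_0)\le\gamma^2(1-t)t_0$. Hence
$$t\le\frac{\gamma^2t_0}{\gamma^2t_0+1-t_0}\le\frac{\gamma^2u}{\gamma^2u+1-u}.$$
The lower bound follows by exchanging the two ranges of summation.

For sharpness, take $P=\{(a|\top)[.5,.5]\}$ and $\phi=\top$. Let $\varepsilon$ be a conjunction of $n$ new atoms, and put $m=2^n-1$. The projection of any prior $q$ onto $P$ is
$$\tfrac12q(\cdot|a)+\tfrac12q(\cdot|\neg a).\tag{5}$$
Let $q$ have weight $\gamma$ on the worlds satisfying $a\Leftrightarrow\varepsilon$, and weight $1$ elsewhere. Under (5), the odds of $a$ given $\varepsilon$ are $\gamma(1+\gamma m)/(\gamma+m)$. This tends to $\gamma^2$ as $n\to\infty$. ∎

**Proof of Theorem 6.3.** By Theorem 5.1, $N=N_\gamma$ for some $\gamma$. If $\gamma=\infty$, both answers are $[0,1]$.

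Let $\gamma<\infty$. The first answer is $J=[1/(1+\gamma),\gamma/(1+\gamma)]$, as in Example 4.2. By (5), the odds of $a$ given $b$ in a selected model of the second program are $q(b|a)/q(b|\neg a)$. As $q$ ranges over $Q_\gamma$, the numerator and denominator range independently over $J$. So the odds range over $[1/\gamma,\gamma]$, and the second answer is also $J$.

The interval $J$ is never $[0,1]$, and it is a point iff $\gamma=1$. Finally, **EI** makes the second answer $[.5,.5]$. ∎

**Proof of Theorem 7.1.** The models of the program form a rational polytope $K$. For $p$ in the relative interior of a face $F$ of $K$, the feasible vectors form a rational polyhedral cone that depends only on $F$. Intersect this cone with each closed orthant, and compute integer generators for each intersection.

On each intersection, $h_p$ and $|\cdot|$ are additive and positively homogeneous. It therefore suffices to check Theorem 4.1(b) on the generators $v$. There it reads
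$$\prod_{v(x)<0}p(x)^{-v(x)}\le\gamma^{|v|}\prod_{v(x)>0}p(x)^{v(x)},$$
including when $p$ has zeros. Taking the disjunction over all faces, we obtain a Boolean combination of polynomial inequalities with rational coefficients that defines $N_\gamma(K)$.

The endpoints of the tight answer are thus first-order definable in the ordered field of reals. Tarski's quantifier elimination [19] shows that they are algebraic, and it computes them. ∎

**Proof of Theorem 7.2.** Counting the independent sets of a graph is #P-complete [16]. Given a graph $G$, take its vertices as atoms, and let $P$ contain $(b|a)[0,0]$ for each edge $\{a,b\}$. The models of $P$ are the distributions on the set $\mathcal I(G)$ of independent sets. Projection onto them is conditioning, so $N_\gamma(P)=Q_\gamma(\mathcal I(G))$.

If a fraction $t$ of the independent sets contains $a$, then the tight lower bound for $(a|\top)$ is
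$$\frac{t}{t+\gamma(1-t)}.$$
From it we compute $1-t=|\mathcal I(G-a)|/|\mathcal I(G)|$ in polynomial time. Deleting the vertices one by one and multiplying these ratios gives $1/|\mathcal I(G)|$. ∎

## References

[1] F. Bacchus, A. J. Grove, J. Y. Halpern, and D. Koller. From statistical knowledge bases to degrees of belief. *Artif. Intell.*, 87:75–143, 1996.

[2] A. Caticha. Relative entropy and inductive inference. arXiv:physics/0311093, 2003.

[3] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 3:146–158, 1975.

[4] I. Csiszár. Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. *Ann. Statist.*, 19:2032–2066, 1991.

[5] L. DeRobertis and J. A. Hartigan. Bayesian inference using intervals of measures. *Ann. Statist.*, 9:235–244, 1981.

[6] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 47:324–353, 1974.

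[7] J. Y. Halpern and D. Koller. Representation dependence in probabilistic inference. *J. Artif. Intell. Res.*, 21:319–356, 2004.

[8] M. Jaeger. Measure selection: Notions of rationality and representation independence. In *Proceedings UAI-98*, 1998. arXiv:1301.7387.

[9] G. Kern-Isberner. Characterizing the principle of minimum cross-entropy within a conditional-logical framework. *Artif. Intell.*, 98:169–208, 1998.

[10] S. Kraus, D. Lehmann, and M. Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. *Artif. Intell.*, 44:167–207, 1990.

[11] T. Lukasiewicz. Probabilistic logic programming under inheritance with overriding. In *Proceedings UAI-01*, 2001. arXiv:1301.2290.

[12] T. Lukasiewicz. Nonmonotonic probabilistic reasoning under variable-strength inheritance with overriding. *Synthese*, 146:153–169, 2005.

[13] M. P. Müller. Correlating thermal machines and the second law at the nanoscale. *Phys. Rev. X*, 8:041051, 2018.

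[14] J. B. Paris and A. Vencovská. A note on the inevitability of maximum entropy. *Int. J. Approx. Reason.*, 4:183–223, 1990.

[15] J. B. Paris and A. Vencovská. Common sense and stochastic independence. In *Foundations of Bayesianism*. Kluwer, 2001.

[16] J. S. Provan and M. O. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. *SIAM J. Comput.*, 12:777–788, 1983.

[17] H. Reichenbach. *The Theory of Probability*. University of California Press, 1949.

[18] J. E. Shore and R. W. Johnson. Axiomatic derivation of the principle of maximum entropy and the principle of minimum cross-entropy. *IEEE Trans. Inf. Theory*, 26:26–37, 1980.

[19] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[20] S. Toda. PP is as hard as the polynomial-time hierarchy. *SIAM J. Comput.*, 20:865–877, 1991.

[21] R. Trésor, T. van de Laar, and B. de Vries. Reformulation invariance and the axiomatic foundations of inference. arXiv:2606.21551, 2026.

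[22] L. Wasserman. Invariance properties of density ratio priors. *Ann. Statist.*, 20:2177–2182, 1992.
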